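# Shared deadlines in prescribed-time coordination of cooperative-antagonistic networks by time-varying gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which agents of a single-integrator cooperative-antagonistic network must be synchronized for prescribed-time coordination on a fixed signed digraph. Each agent multiplies its signed relative-state error by its own nonnegative time-varying gain. A deadline is an instant near which this gain is not integrable, and singular gains are understood as limits of saturated ones. Suppose that given gains coordinate the network for a set of edge weights of positive measure. Then each nontrivial strong component must share a deadline, unless it is closed and structurally balanced. In that case the same must hold for the nontrivial strong components left after deleting one suitable agent. Conversely, this much synchronization permits a design that works for all weights. Let $\nu$ be the smallest possible size of the largest synchronized group. Tolerating unknown constant clock offsets then requires a set of deadlines of packing dimension at least $1-1/\nu$, and this value is attained. The necessary conditions survive added sublinear feedback, and the designs can reject bounded disturbances when agents measure their own states.

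## I. Introduction

In a cooperative-antagonistic network (CAN), agents attract or oppose each other along the edges of a signed digraph. Depending on the graph, the signed Laplacian flow produces stability, bipartite consensus, interval bipartite consensus or bipartite containment [1], [2].

Prescribed-time coordination control (PTCC) reaches these behaviors at a chosen time $T$ by means of a gain that diverges at $T$. Wang, Song, Hill and Krstić [3] developed this method for unsigned networks. Zhu, Wu, Guan, Liu, Chen and Zheng [2] extended it to arbitrary fixed signed digraphs and added a sliding mode against disturbances. Their protocol needs no information about the graph. It does, however, require all gains to diverge at exactly the same instant.

Several limitations of prescribed-time control are known. Exact convergence under a linear growth bound requires a singular, and indeed nonintegrable, gain [4], [5], and a class of such designs is fragile under measurement noise [6]. These results do not say how the singularities of different agents must be related. In discrete time, finite-time consensus has been studied for gossip steps [7] and for stochastic matrices with positive diagonals [8]. There the averaging coefficients are known or designed, whereas a protocol like that of [2] must work without knowing them.

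This article asks which agents must share a deadline if each may use an arbitrary nonnegative measurable gain. To our knowledge the question has not been studied. The contributions are as follows.

1. A necessary and sufficient condition is given for every fixed signed digraph (Theorem 1). Necessity holds for any gains that succeed on a set of weights of positive measure, and sufficiency holds for all weights. Signs are decisive: a balanced directed ring needs no two simultaneous deadlines, but after one sign is changed all its agents must share one.
2. For unknown constant clock offsets, the least packing dimension of the deadline sets is found (Theorem 2). In particular, if two agents must be synchronized, gains with countably many deadlines fail for almost all offsets and weights.
3. Added sublinear feedback, such as a bounded sliding-mode term, cannot repair a failure. Bounded disturbances require no further synchronization when agents measure their own states (Theorem 3).

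Section II collects the tools and states the problem. Section III contains the results, Section IV gives examples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\mathbf 1$ is the all-one vector. For an index set $S$, $x_S$ is a subvector and $M_S$ is a principal submatrix. A matrix is positive stable if its eigenvalues have positive real parts.

## II. Preliminaries and Problem Statement

### A. Basic Concepts of Signed Graphs

Let $\mathscr G$ be a digraph on $\{1,\dots,N\}$ without loops. We write $k\to l$ when agent $k$ uses the state of agent $l$, which reverses the arrows of [2]. Each edge has a fixed sign $s_{kl}=\pm1$ and a weight $a_{kl}>0$. Put $\Delta_k=\sum_l a_{kl}$. The signed Laplacian $\mathscr L=\mathscr L(a)$ is given by
$$(\mathscr Lx)_k=\sum_{l:\,k\to l}a_{kl}(x_k-s_{kl}x_l).$$
Sets of weights are measured by Lebesgue measure, with $a_{kl}$ and $a_{lk}$ as independent coordinates.

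A strong component is a *closed strong component* (CSC) if no edge leaves it. It is *structurally balanced* if changing the signs of some states makes all its internal edges positive. We call a structurally balanced CSC *free* and every other strong component *anchored*.

For a free component $C$, the matrix $\mathscr L_C$ is similar, through a diagonal $\pm1$ matrix, to an unsigned Laplacian with kernel spanned by $\mathbf 1$. For an unbalanced CSC, $\mathscr L_C$ is positive stable [2, Lemmas 1 and 2].

If $M_S$ is invertible, let $\Pi_S(M)x$ be the vector $z$ that agrees with $x$ outside $S$ and satisfies $(Mz)_S=0$. Thus
$$z_S=x_S-M_S^{-1}(Mx)_S. \tag{1}$$
This is a block Gauss–Seidel step. It fixes $\ker M$, and $\Pi_\emptyset=I$.

### B. Useful Lemmas

In the next two lemmas, $G(t)$ is a bounded measurable nonnegative diagonal matrix.

**Lemma 1.** For every $S$, the transition matrices of $\dot y=-G_S\mathscr L_Sy$ have norm at most one. Moreover, $e^{-\tau\mathscr L}$ converges to a projection onto $\ker\mathscr L$ as $\tau\to\infty$.

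*Proof.* The first claim follows from row diagonal dominance. By Gershgorin's theorem, the nonzero eigenvalues of $\mathscr L$ have positive real parts. A zero eigenvalue is semisimple because the flow is bounded. ∎

Consequently, the distance to $\ker\mathscr L$ never increases, and an added input $v$ changes the state by at most $\int\|v\|\,dt$. The next lemma is the weighted-norm argument of chaotic relaxation [9].

**Lemma 2.** Suppose that $S$ contains no CSC. There are a positive vector $h$ and $\gamma\in[0,1)$ such that
$$\sum_l a_{kl}h_l\le\gamma\Delta_kh_k,\qquad k\in S. \tag{2}$$
Along $\dot y=-G_S\mathscr L_Sy$, the norm $\|y\|_h=\max_k|y_k|/h_k$ is nonincreasing. It shrinks by a fixed factor on each interval where all gains in $S$ have integral at least one. In particular, $\mathscr L_S$ is positive stable.

*Proof.* The walk with transition probabilities $a_{kl}/\Delta_k$ can leave $S$ from every vertex of $S$. Let $h_k$ be one plus its mean exit time from $k$. Then $\sum_la_{kl}h_l=\Delta_k(h_k-1)$ on $S$. This gives (2), and hence the monotonicity. On an interval $[t_0,t_1]$, variation of constants gives
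$$|y_k(t_1)|\le\big[b_k+(1-b_k)\gamma\big]h_k\|y(t_0)\|_h,\qquad b_k=e^{-\Delta_k\int G_{kk}dt}.$$
If the integral is at least one, then $b_k\le e^{-\Delta_k}<1$. ∎

It follows that $\mathscr L_C$ is positive stable for every anchored component $C$.

We also need unsigned digraphs $H=(V,E)$ with loops and parallel edges, where a loop counts as a cycle. Give each edge a variable $a_e$, and let $\Delta_k$ be the sum over the edges starting at $k$. For $F\subseteq E$, let $A^F$ be the weighted adjacency matrix with the edges of $F$ omitted. Put $L^F=\operatorname{diag}(\Delta_k)-A^F$ and $L=L^\emptyset$. A *selection on $S$* consists of one outgoing edge at each vertex of $S$. The following is a form of the matrix-tree theorem.

**Lemma 3.** We have $\det L^F_S=\sum_\varphi\prod_{e\in\varphi}a_e$, summed over the selections $\varphi$ on $S$ for which $\varphi\setminus F$ has no cycle.

*Proof.* Expand by linearity in the rows. The coefficient of $\varphi$ is $\det(I-B)$, where $B$ is the adjacency matrix of $\varphi\setminus F$ on $S$. This matrix is nilpotent if there is no cycle, and has eigenvalue one otherwise. ∎

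**Lemma 4.** Consider a $(v-1)\times v$ matrix of complex linear forms whose columns involve disjoint sets of variables.

1. Its maximal minors generate a radical ideal (Conca, De Negri and Gorla [10, Theorem 3.2]).
2. Every irreducible component of their zero set has codimension at most two [11, Theorem 2.1].

In [10] each column has $v-1$ variables. The stated form follows by linear changes of variables and by adding or dropping unused variables.

### C. Problem Statement

Consider the CAN
$$\dot x_k=u_k,\qquad u_k=-g_k(t)(\mathscr Lx)_k, \tag{3}$$
where each $g_k:\mathbb R\to[0,\infty)$ is measurable and does not depend on the weights. A *deadline* of agent $k$ is an instant such that $g_k$ is integrable on none of its neighborhoods. Let $K_k$ be the set of these instants. The protocol of [2] is
$$g_k(t)=\rho_1+\frac{\rho_2\kappa}{T_k-t}\quad(t<T_k),\qquad g_k(t)=\rho_1\quad(t\ge T_k), \tag{4}$$
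with $\rho_1,\rho_2,\kappa>0$ and all $T_k$ equal.

**Definition 1.** Fix $T>0$. Let $\Phi_n$ be the transition matrix of (3) over $[0,T]$ with the saturated gains $G_n=\operatorname{diag}(\min\{g_k,n\})$. The gains *achieve PTCC* for the weights $a$ if $\mathscr L\Phi_n\to0$ as $n\to\infty$.

The condition $\mathscr Lx=0$ is the terminal condition established in [2, Theorems 1–3]. It yields each of the four behaviors named in the Introduction on the corresponding graphs.

**Remark 1.** For (4), saturation recovers the classical solution even when the $T_k$ differ. Just before a deadline, the agents that have it use a common gain and all other gains are bounded. Over the last $\eta$ time units, both the saturated and the unsaturated flow are therefore within $O(\eta)$ of $e^{-\tau\mathscr L'}$ with $\tau\to\infty$. Here $\mathscr L'$ keeps only the rows of those agents. By Lemma 1, the classical solution extends across each deadline and is the limit of the saturated solutions.

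Let $\mathcal S$ be a family of sets of agents that contains all singletons and is closed under taking subsets. It lists the groups that can be synchronized. Gains are *$\mathcal S$-admissible* if $\{k:t\in K_k\}\in\mathcal S$ for every $t\in[0,T]$. The problem is to decide which families permit PTCC.

## III. Main Results

### A. Agents that must share a deadline

We first replace arbitrary gains, which may have uncountably many deadlines, by finitely many Gauss–Seidel steps.

**Proposition 1.** Let $C$ be a strong component whose agents have no common deadline in $[0,T]$. Suppose that PTCC is achieved for a set of weights of positive measure. Then there are sets $S_1,\dots,S_m\subsetneq C$, each empty or having a common deadline in $[0,T]$, such that
$$\mathscr L_C\,\Pi_{S_m}(\mathscr L_C)\cdots\Pi_{S_1}(\mathscr L_C)=0\quad\text{for all weights.} \tag{5}$$

*Proof.* On each side of an instant $t$, a gain is either integrable on some one-sided neighborhood or on none. By compactness, $[0,T]$ can be cut into consecutive intervals $J_1,\dots,J_m$, each with a marked endpoint $t_i$ and a set $S_i\subseteq C$, such that:

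- the gains in $C\setminus S_i$ are integrable on $J_i$;
- the gains in $S_i$ are integrable on no neighborhood of $t_i$ in $J_i$.

The agents of $S_i$ share the deadline $t_i$, so $S_i\ne C$ and Lemma 2 applies to $S_i$.

Let $\Psi_n(a)$ be the transition matrix of $\dot x=-(G_n)_C\mathscr L_Cx$ over $[0,T]$. It is entire in $a$. By block triangularity, $\mathscr L_C\Psi_n$ is a diagonal block of $\mathscr L\Phi_n$.

*Step 1: extension to all weights.* Fix positive weights and take $h$ as in (2) for $S_i$. The inequalities
$$\sum_l|a_{kl}|h_l<h_k\operatorname{Re}\Delta_k,\qquad k\in S_i,$$
persist on a small complex ball around these weights. On that ball, the logarithmic norm of $-(G_n)_C\mathscr L_C$ with respect to $\|\cdot\|_h$ is at most a constant times $\sum_{k\in C\setminus S_i}g_k$. This function is integrable on $J_i$.

Thus the $\Psi_n$ are locally uniformly bounded on a complex neighborhood of the positive orthant. By Montel's theorem, each subsequence has a further subsequence with a holomorphic limit $\Psi$. The analytic function $\mathscr L_C\Psi$ vanishes on a subset of the orthant of positive measure, and hence on the whole orthant. Therefore
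$$\mathscr L_C(a)\Psi_n(a)\to0\quad\text{for every positive }a. \tag{6}$$

*Step 2: small weights.* Fix $a$ and use the weights $\varepsilon a$. By Lemma 1, setting the gains outside $S_i$ to zero changes the transition matrix over $J_i$ by $O(\varepsilon)$, uniformly in $n$. In the resulting system, $\Pi_{S_i}x$ is constant, and $y=(x-\Pi_{S_i}x)_{S_i}$ satisfies
$$\dot y=-\varepsilon(G_n)_{S_i}\mathscr L_{S_i}(a)\,y.$$

Moving toward $t_i$, we can find arbitrarily many disjoint subintervals on which every gain in $S_i$ has integral greater than $1/\varepsilon$. By monotone convergence, any finite number of them retain this property after saturation at a large level $n$. Lemma 2 then shows that the transition matrix tends to $\Pi_{S_i}$, which does not depend on $\varepsilon$. Hence
$$\limsup_n\|\Psi_n(\varepsilon a)-\Pi_{S_m}\cdots\Pi_{S_1}\|=O(\varepsilon).$$
Applying (6) at $\varepsilon a$ gives $\mathscr L_C(a)\Psi_n(\varepsilon a)\to0$. Letting $\varepsilon\to0$ proves (5). ∎

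We first consider anchored components. Contributions of opposite signs could conceivably cancel in (5). Reduction modulo two rules this out, since it makes every signed graph balanced.

**Proposition 2.** If $C$ is anchored, then (5) is false for every choice of $S_1,\dots,S_m\subsetneq C$.

*Proof.* By (1), the matrices $Q_i=(\det\mathscr L_{S_i})\Pi_{S_i}(\mathscr L_C)$ have entries in $\mathbb Z[a]$. Since $\mathscr L_C$ is invertible, (5) would give the polynomial identity $Q_m\cdots Q_1=0$.

Set the weights of the edges leaving $C$ to zero and reduce modulo two. Then $\mathscr L_C$ becomes the unsigned Laplacian $L$ of $C$. Since $L\mathbf 1=0$, (1) yields
$$Q_m\cdots Q_1\mathbf 1=\Big(\prod_i\det L_{S_i}\Big)\mathbf 1\quad\text{over }\mathbb F_2[a].$$
Shortest paths to $C\setminus S_i$ provide an acyclic selection on $S_i$. By Lemma 3, each $\det L_{S_i}$ is therefore a nonempty sum of distinct monomials. Their product is nonzero in $\mathbb F_2[a]$, a contradiction. ∎

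For a free component, we obstruct (5) by finding complex weights with a second equilibrium direction. The difficulty is to keep all the steps $\Pi_{S_i}$ well defined, and the next lemma does this. For edge weights $w$, let $W$ be the weighted adjacency matrix, and let $W^F$ be the same matrix with the edges of $F$ omitted.

**Lemma 5.** Let $H=(V,E)$ be strongly connected, with loops and parallel edges allowed, and let $\mathcal F$ be a nonempty family of edge sets. Call $B\subseteq V$ *large* if the induced digraph $H[B]$ is strongly connected and contains an edge of every $F\in\mathcal F$. If each vertex is avoided by some large set, then there is $w\in\mathbb C^E$ with
$$\dim\ker(I-W)\ge2,\qquad\det(I-W^F)\ne0\quad\text{for all }F\in\mathcal F.$$

*Proof.* We may add $E$ to $\mathcal F$, since this does not change the large sets. We use induction on $|V|$, noting that the hypothesis forces $|V|\ge2$.

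*Case 1: there are two disjoint large sets.* Inside each, choose positive weights with row sums one. Give all other edges weight zero. The indicator vectors of both sets lie in $\ker(I-W)$. By the Perron–Frobenius theorem, each $W^F$ has spectral radius less than one.

*Case 2: Case 1 fails, and some $H-r$ is not strongly connected.* Then $H-r$ has a source component and a different sink component, and at most one of them is large. Reversing all edges merely transposes the matrices. We may thus assume that a sink component $D$ is not large. Every edge starting in $D$ ends in $D\cup\{r\}$.

Form $H'$ by deleting $D$ with the edges starting in it, and redirecting to $r$ the edges that entered $D$. This digraph is strongly connected. If no edge of $F$ starts in $D$, put $F'=F$. Otherwise, let $F'$ consist of the surviving edges of $F$ and all redirected edges.

To check the hypothesis for $H'$ and the sets $F'$, take a vertex $v\notin D$. Some strong component $B$ of $H-v$ is large.

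- If $B\cap D=\emptyset$, then $B$ remains large in $H'$.
- Otherwise $D\subseteq B$, and $D\ne B$ because $D$ is not large. Hence $r\in B$, and some edge of $H[B]$ enters $D$. The set $B\setminus D$ is strongly connected in $H'$ and contains this redirected edge. It also retains an edge of each $F$ that has no edge starting in $D$. So it is large.

Take the weights $w'$ supplied by induction. Extend them by positive weights $q$ on the edges starting in $D$, with sum one at each vertex. Every $x\in\ker(I-W')$, extended by the value $x_r$ on $D$, lies in $\ker(I-W)$.

Fix $F$. For $l\in D$, let $\lambda_l$ be the probability that the $q$-walk from $l$ reaches $r$ without using an edge of $F$. The Schur complement formula gives
$$\det(I-W^F)=\det(I-W^F_D)\,\det(I-\widetilde W).$$
Here $\widetilde W$ is obtained from $W'$ by omitting $F$ and multiplying each redirected edge by $\lambda_l$, where $l$ is its original head. The first factor is nonzero because the walk eventually leaves $D$.

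If no edge of $F$ starts in $D$, then all $\lambda_l=1$ and $\widetilde W=(W')^{F'}$. Otherwise, let $q$ tend to the deterministic rule that follows shortest paths in $D$ to one such edge and then takes it. Then all $\lambda_l\to0$, so $\widetilde W\to(W')^{F'}$. In both cases, $\det(I-W^F)$ is a polynomial in $q$ that does not vanish identically on the convex set of allowed $q$. A generic $q$ therefore works for all $F$.

*Case 3: every $H-r$ is strongly connected.* Put
$$X=\{a\in\mathbb C^E:\dim\ker L(a)\ge2\}.$$
It suffices to find $a\in X$ with all $\det L^F(a)\ne0$. Indeed, $\det L^E=\prod_k\Delta_k$, so we can then divide row $k$ by $\Delta_k$. We show that $X$ is irreducible and that no $\det L^F$ vanishes identically on $X$.

Let $\pi_r=\det L_{V\setminus\{r\}}$. Because $L\mathbf 1=0$, these are, up to sign, the maximal minors of $L$ with one column deleted. Their zero set is $X$, and Lemma 4 applies after transposition.

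For a partition of $V$ into $\ell\ge2$ parts, consider the pairs $(x,a)$ such that $L(a)x=0$, the level sets of $x$ are exactly these parts, and $x$ equals $0$ and $1$ on two designated parts. Let $b$ be the number of vertices with an edge leaving their own part. For each $x$, precisely these vertices impose nontrivial linear equations on $a$, and the equations involve disjoint variables. The pairs therefore form a vector bundle over an open subset of $\mathbb C^{\ell-2}$. It is irreducible of dimension $|E|-b+\ell-2$.

Every part has a vertex counted by $b$. A part with at least two vertices has two of them, since deleting a unique one would destroy strong connectivity. The dimension is thus less than $|E|-2$ unless all parts are singletons. The projections of these finitely many bundles cover $X$, and every component of $X$ has dimension at least $|E|-2$. Hence $X$ is the closure of a single projection and is irreducible.

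Suppose now that $\det L^F$ vanishes on $X$. By the Nullstellensatz and Lemma 4, it lies in the ideal generated by the $\pi_r$. Comparing degrees in the variables of each row gives constants $c_e$ with
$$\det L^F=\sum_{e\in E}c_e\,a_e\,\pi_{\operatorname{tail}(e)}. \tag{7}$$

Compare the coefficients of a selection $\varphi$ on $V$, using Lemma 3. On the left, the coefficient is one if every cycle of $\varphi$ meets $F$, and zero otherwise. On the right, it is $c(Z)=\sum_{e\in Z}c_e$ if $\varphi$ has exactly one cycle $Z$, and zero if it has several. By strong connectivity, every nonempty family of vertex-disjoint cycles is the family of cycles of some selection. It follows that:

- $c(Z)=1$ if the cycle $Z$ meets $F$, and $c(Z)=0$ otherwise;
- no two vertex-disjoint cycles both meet $F$.

All closed walks thus have integer $c$-weight. Let $\phi_k$ be the weight of a chosen walk from a fixed vertex to $k$. Replacing $c_e$ by $c_e+\phi_k-\phi_l$ for $e:k\to l$ makes every $c_e$ an integer and preserves the weights of cycles.

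Consider the assignment problem in which $k$ is matched to $l$ along an edge $e:k\to l$ with profit $c_e$, or to itself with profit zero. By the two properties above, its optimum is at most one. Egerváry's integer duality theorem [12, Ch. 17] gives integers $\alpha_k,\beta_k$ with
$$\alpha_k+\beta_l\ge c_e\quad(e:k\to l),\qquad\alpha_k+\beta_k\ge0,\qquad\sum_k(\alpha_k+\beta_k)\le1.$$
Every cycle $Z$ meeting $F$ satisfies $1=c(Z)\le\sum_{k\in Z}(\alpha_k+\beta_k)$. All such cycles therefore pass through one vertex $r$. But a large set avoiding $r$ contains a cycle meeting $F$, a contradiction. ∎

**Remark 2.** For $\mathcal F=\{E\}$, Lemma 5 says that a strongly connected digraph whose cycles have no common vertex supports a matrix with unit diagonal and corank at least two. This case is essentially Ong's theorem on index coding [13], which was proved by finding an explicit subgraph. The control of all the determinants $\det(I-W^F)$ is the additional property needed here.

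**Proposition 3.** Let $C$ be free, and let (5) hold with $S_1,\dots,S_m\subsetneq C$. Then there is $r\in C$ such that every strong component of $C-r$ with at least two vertices lies in some $S_i$.

*Proof.* After changing signs, we may assume that $C$ is unsigned. Let $\mathcal M$ be the space of complex matrices supported on the diagonal and the edges of $C$. Write $\Pi(M)=\Pi_{S_m}(M)\cdots\Pi_{S_1}(M)$.

The determinant is an irreducible polynomial on $\mathcal M$, a classical fact due to Frobenius. Indeed, a factorization would split the rows and the columns into two classes. The diagonal variables force the two splittings to agree. Every edge lies on a cycle and so occurs in the determinant. Hence no edge could join the classes, which contradicts strong connectivity.

For positive $a$ and positive diagonal $\Lambda$, (5) shows that
$$\Pi(\mathscr L_C(a)\Lambda)=\Lambda^{-1}\Pi(\mathscr L_C(a))\Lambda$$
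has rank at most one. The kernel of $\mathscr L_C(a)\Lambda$ determines $\Lambda$ up to a scalar. These singular matrices therefore form a real semialgebraic set of dimension $\dim\mathcal M-1$, which is Zariski dense in the irreducible hypersurface $\det M=0$. Clearing denominators in the $2\times2$ minors, we obtain
$$\operatorname{rank}\Pi(M)\le1\quad\text{whenever }\det M=0\text{ and all }\det M_{S_i}\ne0. \tag{8}$$

Suppose that no $r$ has the stated property. Let $F_i$ be the set of edges of $C$ not having both ends in $S_i$. A strong component of $C-r$ that has at least two vertices and lies in no $S_i$ is large for the family $\{F_i\}$. Lemma 5 thus provides $M=I-W$ with $\dim\ker M\ge2$ and
$$\det M_{S_i}=\det(I-W^{F_i})\ne0.$$
Since $\Pi(M)$ fixes $\ker M$, this contradicts (8). ∎

For the converse, choose one *root* in each free component. Call the strong components of $\mathscr G$ minus the roots *blocks*. Number them $B_1,\dots,B_p$ so that the agents of $B_j$ use only roots and agents in $U_j=B_1\cup\dots\cup B_j$. Each $\mathscr L_{B_j}$ is positive stable by Section II.

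**Lemma 6.** Let the roots have zero gain. Suppose that, for all large $n$, there are nonoverlapping intervals $J_{1,n},\dots,J_{p,n}$, in this order in $[0,T]$, such that the agents of $B_j$ have a common saturated gain on $J_{j,n}$. If its integral over $J_{j,n}$ tends to infinity for each $j$, then PTCC is achieved for all weights.

*Proof.* There is $x^*\in\ker\mathscr L$ that agrees with $x(0)$ at the roots. To construct it, take the appropriate kernel vector on each free component and then solve successively on the anchored ones.

The error $y=x-x^*$ vanishes at the roots. By Lemma 1, $\|y_{U_j}\|$ is nonincreasing. Let $\eta_{j,n}$ be its value at the end of $J_{j,n}$, with $\eta_{0,n}=0$. Let $\tau_{j,n}$ be the integral of the common gain. Variation of constants gives
$$\eta_{j,n}\le\|e^{-\tau_{j,n}\mathscr L_{B_j}}\|\,\|y(0)\|+\Big(1+\|\mathscr L\|\int_0^\infty\|e^{-\tau\mathscr L_{B_j}}\|\,d\tau\Big)\eta_{j-1,n}.$$
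By induction, $\eta_{p,n}\to0$, and so $x(T)\to x^*$. ∎

**Theorem 1.** For the CAN (3) on any fixed signed digraph, the following are equivalent.

1. Some $\mathcal S$-admissible gains achieve PTCC for a set of weights of positive measure.
2. Some $\mathcal S$-admissible gains achieve PTCC for all weights.
3. Every anchored component belongs to $\mathcal S$, and every free component $C$ has an agent $r$ such that all strong components of $C-r$ belong to $\mathcal S$.

When these hold, at most one deadline per agent is needed.

*Proof.* Clearly 2) implies 1).

Assume 1), and let $C$ be a strong component. If $C\in\mathcal S$, there is nothing to check. Otherwise Proposition 1 gives (5) with all $S_i\in\mathcal S$. By Proposition 2, $C$ is free, and Proposition 3 supplies $r$. This proves 3).

Assume 3), and take the agents $r$ as roots, with zero gain. Every block then belongs to $\mathcal S$. Choose $0=t_0<t_1<\dots<t_p\le T$, and give the agents of $B_j$ the gain (4) with $T_k=t_j$. These gains are $\mathcal S$-admissible. Lemma 6 with $J_{j,n}=[t_{j-1},t_j]$ proves 2). ∎

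Apply Theorem 1 to the family of all sets of at most a given size. The smallest sufficient size is the *synchronization number*
$$\nu(\mathscr G)=\max\Big\{1,\ \max_{C\text{ anchored}}|C|,\ \max_{C\text{ free}}\ \min_{r\in C}\operatorname{sc}(C-r)\Big\}, \tag{9}$$
where $\operatorname{sc}$ is the size of a largest strong component, and $\operatorname{sc}(\emptyset)=0$. It can be found with at most $N+1$ strong-component computations.

**Corollary 1.** Let $\mathscr G$ be strongly connected, and use (4) with fixed $T_k\in(0,T]$. The following hold for almost all weights.

1. If $\mathscr G$ is structurally unbalanced, PTCC is achieved if and only if all $T_k$ are equal.
2. If $\mathscr G$ is structurally balanced and every $\mathscr G-r$ is strongly connected, PTCC is achieved if and only if at least $N-1$ of the $T_k$ are equal.

*Proof.* Necessity follows from Theorem 1. Equal deadlines suffice by Lemma 1.

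In 2), suppose that exactly the agents other than $r$ share a deadline $t^*$. The gain of $r$ is bounded near $t^*$. By Lemmas 1 and 2, for large $n$ the flow over $[t^*-\eta,t^*]$ is within $O(\eta)$ of the Gauss–Seidel step for those agents. The range of this step is $\ker\mathscr L$, and the distance to the kernel cannot increase afterwards. Let $\eta\to0$. ∎

**Remark 3.** Freezing a root makes its initial state the consensus value, up to sign. To keep the weighted average produced in [2] on a set of weights of positive measure, a free component with at least two agents must share a deadline in full. Otherwise, after changing signs, the proof of Proposition 1 would give $\Pi_{S_m}\cdots\Pi_{S_1}=\mathbf 1\xi^{\mathrm T}$ for all weights, where $\xi$ is the normalized left null vector of $\mathscr L_C$. Scaling one row of $\mathscr L_C$ changes $\xi$ but changes none of the $\Pi_{S_i}$.

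### B. Coordination under unknown clock offsets

Suppose now that agent $k$ applies $g_k(t-\theta_k)$, where $\theta_k$ is an unknown constant. The design in Theorem 1 tolerates small offsets between different blocks. Offsets within a block can be tolerated only by much larger sets of deadlines.

We measure these sets by the packing dimension $\dim_P$. It is the infimum of the numbers $s$ such that the set is covered by countably many bounded sets of upper box dimension at most $s$ [14, Ch. 3]. Countable sets have dimension zero.

**Theorem 2.** Let $\nu=\nu(\mathscr G)$.

1. If $\nu\ge2$ and $\dim_PK_k<1-1/\nu$ for all $k$, then for almost every $\theta\in\mathbb R^N$, PTCC fails for almost all weights.
2. There are gains with all $\dim_PK_k\le1-1/\nu$ that achieve PTCC for every $\theta\in\mathbb R^N$ and all weights.
3. There is one gain, depending only on $N$ and $T$, whose deadline set has packing dimension at most $1-1/N$ and which, used by all agents, achieves PTCC for all offsets, weights and signed digraphs on $N$ vertices.

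*Proof.* 1) Fix a set $B$ of $\nu$ agents. The offsets for which they share a deadline in $[0,T]$ form the image of $[0,T]\times\prod_{k\in B}K_k$ under the Lipschitz map
$$(t,(z_k))\mapsto(t-z_k)_{k\in B}.$$
The domain is covered by countably many sets of upper box dimension less than $1+\nu(1-1/\nu)=\nu$. Its image is therefore null in $\mathbb R^\nu$. Thus, for almost every $\theta$, no $\nu$ agents share a deadline, and Theorem 1 applies.

2) For $i=1,\dots,\nu$, let
$$Z_i=\Big\{\sum_{j\ge1}b_j2^{-j}:\ b_j\in\{0,1\},\ b_j=0\text{ whenever }j\equiv i\pmod\nu\Big\},$$
and put $Z=\mathbb Z+\bigcup_iZ_i$. Each $Z_i$ is compact and is covered by $2^{j-\lfloor j/\nu\rfloor}$ intervals of length $2^{-j}$. Hence $Z$ is closed and null, with $\dim_PZ\le1-1/\nu$.

We claim that any $\nu$ translates $Z+\theta_i$ have a common point. Suppose first that all $\theta_i\in2^{-J}\mathbb Z$, and write $t=\sum_{j\le J}b_j2^{-j}$. The $j$th binary digit of $t-\theta_i$ modulo one depends only on $b_j,\dots,b_J$, and it flips when $b_j$ flips. Choose $b_J,\dots,b_1$ in this order so that this digit vanishes for the index $i\equiv j\pmod\nu$. Then $t-\theta_i\in Z$ for every $i$. General offsets follow by approximation and compactness.

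Set $P=T/(2N+1)$ and $K=PZ$. Give the roots attaining (9) zero gain, and give all other agents
$$g(t)=\operatorname{dist}(t,K)^{-2}\quad(t\notin K),\qquad g(t)=0\quad(t\in K). \tag{10}$$
The deadline set of $g$ is $K$. Each block has at most $\nu$ agents, so by periodicity the agents of $B_j$ share a deadline $t_j\in[(2j-1)P,2jP]$. On $|t-t_j|\le n^{-1/2}$, their saturated gains all equal $n$ almost everywhere. The integral over this interval is $2\sqrt n$, and Lemma 6 applies.

3) Use (10) for all agents, with $N$ in place of $\nu$. They share a deadline in $[P,2P]$. On the corresponding interval, the transition matrix is $e^{-2\sqrt n\mathscr L}$. Lemma 1 completes the proof. ∎

**Remark 4.** Thin sets whose translates intersect are classical [15], and restricting digits is a standard way to build them. The gain (10) shows that the threshold is sharp and is not proposed for implementation. The practical conclusion is part 1): when $\nu\ge2$, isolated deadlines cannot guarantee exact coordination under offsets, however small.

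### C. Coordination with disturbances

Finally, consider $\dot x_k=u_k+d_k$ with measurable disturbances $|d_k|\le\delta$. Part 2) below uses an integral sliding mode [16], as in [2].

**Theorem 3.** Fix the weights and the gains.

1. Suppose that the gains do not achieve PTCC. Consider solutions of $\dot x=-G_n\mathscr Lx+v$ with $\|v\|\le c(1+\|x\|^\omega)$, where $c\ge0$ and $0\le\omega<1$ are fixed. There are a unit vector $x^0$ and $c'>0$ such that, for all large $R$, the solutions starting at $Rx^0$ satisfy
$$\limsup_n\|\mathscr Lx(T)\|\ge c'R.$$
2. Suppose that the gains achieve PTCC and that each agent measures its own state. For $\mu>\delta$, use
$$u_k=-(G_n\mathscr Lx)_k-\mu\operatorname{sign}\sigma_k,\qquad\sigma_k=x_k-x_k(0)+\int_0^t(G_n\mathscr Lx)_k\,ds.$$
Then the Filippov solutions satisfy $\mathscr Lx(T)\to0$ as $n\to\infty$, for every initial state and disturbance.

*Proof.* 1) Choose a coordinate vector $x^0$ with $\limsup_n\|\mathscr L\Phi_nx^0\|>0$. By Lemma 1, $Y=\max_{[0,T]}\|x\|$ satisfies $Y\le R+cT(1+Y^\omega)$, so $Y=O(R)$. Hence $\|x(T)-R\Phi_nx^0\|=O(R^\omega)$ uniformly in $n$, which proves the claim.

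2) We have $\dot\sigma_k=-\mu\operatorname{sign}\sigma_k+d_k$ and $\sigma_k(0)=0$. Since $\sigma_k\dot\sigma_k\le0$, it follows that $\sigma_k\equiv0$. The state therefore follows the undisturbed saturated system. ∎

## IV. Examples

The following examples are evaluated exactly.

*Example 1.* Consider a directed ring. If the product of its signs is positive, deleting one agent leaves a path, so $\nu=1$. The agents can copy a frozen root one after another. If one sign is changed, the ring becomes anchored and $\nu=N$. The dimension threshold in Theorem 2 jumps from $0$ to $1-1/N$. In particular, the dimension in part 3) of that theorem cannot be reduced.

*Example 2.* A balanced bidirectional path with $N\ge2$ has $\nu=\lfloor N/2\rfloor$, attained by a central root. A balanced bidirectional ring has $\nu=N-1$. In either graph, giving opposite signs to the two directions of one link raises $\nu$ to $N$.

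*Example 3.* Exceptional weights do occur. Let agents 1 and 2 each use agents $(3,4)$ with signs $(+,+)$. Let agents 3 and 4 each use agents $(1,2)$ with signs $(+,-)$. This graph is strongly connected and unbalanced, so $\nu=4$.

Take all weights equal. Activate the agents one at a time in the order $1,2,3,4,1,2$, each with a nonintegrable gain. The first two steps give $x_1=x_2$, the next two give $x_3=x_4=0$, and the last two give $x=0$. No deadline is shared. By Theorem 1, this schedule fails for almost every perturbation of the weights.

## V. Conclusion

For single-integrator CANs with nonnegative time-varying gains, we have characterized the groups of agents that must share a deadline if coordination is to hold on a set of weights of positive measure. Only structurally balanced CSCs can be split, and only by deleting a single agent. The resulting number $\nu(\mathscr G)$ also gives the least packing dimension, $1-1/\nu$, of deadline sets that tolerate unknown constant offsets.

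The necessity results do not cover weights confined to a null set, such as exactly symmetric weights. They also do not cover superlinear feedback or protocols that exchange additional variables. These cases, and clocks that run at different rates, are left open.

## References

[1] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[2] Z.-H. Zhu, H. Wu, Z.-H. Guan, Z.-W. Liu, Y. Chen, and X. Zheng, "Robust prescribed-time coordination control of cooperative-antagonistic networks with disturbances," arXiv:2210.11212, 2022.

[3] Y. Wang, Y. Song, D. J. Hill, and M. Krstić, "Prescribed-time consensus and containment control of networked multiagent systems," *IEEE Trans. Cybern.*, vol. 49, 2019.

[4] A. Shakouri, "On the prescribed-time attractivity and frozen-time eigenvalues of linear time-varying systems," *Automatica*, vol. 140, 110173, 2022.

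[5] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

[6] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, "On inherent limitations in robustness and performance for a class of prescribed-time algorithms," *Automatica*, vol. 158, 111284, 2023.

[7] G. Shi, B. Li, M. Johansson, and K. H. Johansson, "Finite-time convergent gossiping," arXiv:1206.0992.

[8] J. M. Hendrickx, G. Shi, and K. H. Johansson, "Finite-time consensus using stochastic matrices with positive diagonals," arXiv:1302.6668.

[9] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[10] A. Conca, E. De Negri, and E. Gorla, "Universal Gröbner bases for maximal minors," *Int. Math. Res. Not.*, 2015; arXiv:1302.4461.

[11] W. Bruns and U. Vetter, *Determinantal Rings*, Lecture Notes in Math. 1327. Springer, 1988.

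[12] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[13] L. Ong, "A new class of index coding instances where linear coding is optimal," arXiv:1309.4166.

[14] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed. Wiley, 2003.

[15] R. O. Davies, J. M. Marstrand, and S. J. Taylor, "On the intersections of transforms of linear sets," *Colloq. Math.*, vol. 7, 1960.

[16] V. Utkin and J. Shi, "Integral sliding mode in systems operating under uncertainty conditions," in *Proc. IEEE Conf. Decision and Control*, 1996.
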